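# Hierarchical Federated Learning: The Exact Cost of Handovers under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL) over a mobile network, a user who changes cell during local training loses its upload. In the non-convex convergence bound of Dong, Yang, Feng and Sun, this loss multiplies data heterogeneity by $\sum_m(1-p_m)/p_m$, where $p_m$ is the staying probability of cell $m$. We reduce the factor to $\max_m(1-p_m)^2/p_m$, under weaker assumptions and with no change to the users or the communication load. It suffices to give extra weight to the first upload of each visit to a cell. More generally, for independent Markov users with any irreducible transition matrix, we find the exact asymptotic worst-case error, constant included, of every bounded unbiased weighting based on cell and dwell time. We also compute the best such weighting. Its cost is controlled by an arithmetic mean of the staying probabilities instead of their harmonic mean.**

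## I. Introduction

Federated learning (FL) trains a shared model on data that remain with their owners [2]. In HFL, users report to nearby edge servers, which a cloud server synchronizes occasionally [3]. When users move, some leave their cell before reporting, and the damage is greatest when the data are heterogeneous [4].

Dong, Yang, Feng and Sun [1] quantified this effect for $N$ users and $M$ cells, after replacing the user counts by their expectations. Write $q_m=1-p_m$. Their Theorem 1 bounds the average squared gradient norm over $T$ steps by

$$\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{N}+\frac{4\eta L}{N}\sum_{m=1}^M\frac{q_m}{p_m}\big(\sigma^2+3\tau_{\rm e}\hat\epsilon_m^2\big)+O(\eta^2).\tag{1}$$

Here $\Delta$ is the initial gap, $\eta$ the learning rate, $L$ the smoothness constant, $\sigma^2$ the gradient noise, $\tau_{\rm e}$ the number of local steps, and $\hat\epsilon_m^2$ the heterogeneity within cell $m$.

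We ask how much of the third term is necessary if an edge server forgets a user as soon as it leaves. Our contributions are as follows.

1) A rule using one bit per connected user replaces the two middle terms of (1) by $\frac{\eta L}{Np}(\sigma^2+2\tau_{\rm e}q^2\zeta^2)$, where $p=1-q=\min_m p_m$ and $\zeta\le\min_m\hat\epsilon_m$. The heterogeneity term thus becomes quadratic in the handover probability. The guarantee needs neither fixed user counts nor Markov mobility.
2) We prove a finite-time bound for general weights, and a lower bound that matches its leading constant for independent Markov users. The lower bound also shows that the algorithm of [1] cannot achieve the quadratic dependence.
3) We minimize this constant over all dwell-time rules, for every irreducible transition matrix.

Our optimality claims concern these rules with constant learning rates, not all federated algorithms.

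### A. Related Works

*1) Federated Learning with Non-IID Data:* Upward and downward divergences were introduced for static HFL in [5]. Partial participation is analyzed in [6] for one server and in [7] for static clusters, and we do not claim linear speedup in $N$ as new. Correlated availability is treated in [8], [9]. Control variates remove heterogeneity terms by storing a vector for each user [10], [11].

The closest idea to ours is FedAWE [12] (see also [13]), which multiplies an update by the time since that user last participated. It is analyzed for one server and independent availability, with probabilities in $[p_{\min},p_{\max}]$. Its first-order coefficient is $O(\sigma^2p_{\max}/p_{\min}^2)$, free of heterogeneity, but it keeps a record of each user throughout training. Our main results keep no record across handovers. When one is allowed, Corollary 2 obtains the coefficient $\sigma^2/\bar p$ under Markov mobility, where $\bar p$ is the mean staying probability.

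*2) Federated Learning with Mobile Users:* The lost-upload model appears in [4], [1]. In [14], users instead upload to their new cell, so nothing is lost. Weights based on estimated sojourn times are used in [15]. We know of no earlier exact constant or optimal dwell-time rule for this problem.

*3) Analytical Tools:* Splitting Markov noise by a Poisson equation is classical [16], and a second such equation for the conditional variance is also used in [17]. Our corrected iterate is analogous to the auxiliary sequence of [12]. Lower bounds specific to non-convex SGD appear in [18].

## II. System Model

### A. Network Setup

There are one cloud server, $M\ge2$ edge servers and $N\ge2$ users. User $n$ has a possibly non-convex loss $F_n$, and the objective is $f=\frac1N\sum_nF_n$. An edge interval has $\tau_{\rm e}$ local steps, and a cloud interval has $\tau_{\rm c}$ edge intervals. Training lasts $C$ cloud intervals. Put

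$$\tau=\tau_{\rm c}\tau_{\rm e},\qquad R=C\tau_{\rm c},\qquad T=C\tau,\qquad\gamma=\eta\tau_{\rm e}.$$

The indices $t,r,c$ count steps, edge intervals and cloud intervals from zero. When they occur together, step $t$ lies in edge interval $r$, which lies in cloud interval $c$.

### B. Federated Model Training

*1) Model Initialization:* At the start of cloud interval $c$, every edge model is set to the cloud model $x^c$. At the start of edge interval $r$, user $n$ receives the model of its cell $X_n^r$.

*2) Local Updates:* The user takes $\tau_{\rm e}$ SGD steps with learning rate $\eta$. Its model before step $t$ is $w_n^t$. Let $g_n^r$ be the mean of its $\tau_{\rm e}$ stochastic gradients, so that its model changes by $-\gamma g_n^r$.

*3) Edge Aggregation:* Server $m$ hears only from $\mathcal S_m^r=\{n:X_n^r=X_n^{r+1}=m\}$. It averages their models, or keeps its own if this set is empty. It also adds their model changes to a running sum, with weights $a_n^r$. A user who leaves has $a_n^r=0$.

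*4) Cloud Aggregation:* Each edge server sends its running sum in place of its model, and the cloud computes

$$x^{c+1}=x^c-\frac\gamma N\sum_{r=c\tau_{\rm c}}^{(c+1)\tau_{\rm c}-1}\sum_{n=1}^Na_n^rg_n^r.\tag{2}$$

As in [1], performance is measured by

$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar w^t)\|^2,\qquad\bar w^t=\frac1N\sum_nw_n^t.$$

### C. User Mobility Model

Mobility is always independent of mini-batch sampling. Let $\mathcal F_r$ be generated by the positions up to the start of interval $r$ and by all mini-batch draws. Write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r]$.

Let $P$ be an irreducible transition matrix with stationary law $\pi$ and $p_m=P_{mm}\in(0,1)$. Put $\bar p=1-\bar q=\sum_m\pi_mp_m$. We consider two *Markov models*, both in steady state.

- In the *independent model*, users follow $P$ independently. We set $\chi=1$.
- The *fixed-count model* formalizes the simplification in [1]. The users are partitioned uniformly into cells of sizes $N_m=N\pi_m$. In every interval, each cell $m$ independently splits its users uniformly into groups of integer sizes $N_mP_{ml}$, bound for the cells $l$. We set $\chi=\max_mN_m/(N_m-1)\le2$.

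In both models, $\mathcal F_r$-measurable vector functions $h_n$ with $\mathbb E_rh_n(X_n^{r+1})=0$ satisfy (see Appendix A)

$$\mathbb E_r\Big\|\sum_nh_n(X_n^{r+1})\Big\|^2\le\chi\sum_n\mathbb E_r\|h_n(X_n^{r+1})\|^2.\tag{3}$$

The routing matrix $Q$ has $Q_{mm}=0$ and $Q_{ml}=P_{ml}/q_m$ for $l\ne m$. It is irreducible, with stationary law $\hat\pi_m=\pi_mq_m/\bar q$. For $u\in\mathbb R^M$, let $\operatorname{Var}_m(u)$ be the variance of $u_l$ when $l\sim Q_{m,\cdot}$.

The *dwell time* $J_n^r$ counts the intervals that user $n$ has completed in its current visit. A user with $J_n^r=0$ is a *newcomer*. In steady state, $(X_n^r,J_n^r)=(m,j)$ with probability $\pi_mq_mp_m^j$.

### D. Illustration of the Role of Dwell Time

A *dwell-time rule* is a bounded array $a_m(j)$. It gives weight $a_m(j)$ to an upload in cell $m$ at dwell time $j$, and is normalized so that $\mathbb Ea_n^r=1$. Two examples are

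$$\text{memoryless: }a_m(j)=\frac1{p_m},\qquad\text{newcomer: }a_m(j)=1+\frac{\mathbf 1\{j=0\}}{p_m}.$$

In the fixed-count model, the memoryless rule turns (2) into the population-weighted average of the edge models. This is exactly the algorithm in [1, Eqs. (3)–(5)].

Suppose all $p_m$ equal $p$. A visit with $j$ uploads lasts $j+1$ intervals, so its ideal total weight is $j+1$. The memoryless rule gives $j/p$, an error of variance $1/p$. The newcomer rule errs by $q/p$ when $j\ge1$ and by $-1$ when $j=0$, an error of variance $q/p$. Visits begin at rate $q$, so the variance per interval falls from $q/p$ to $q^2/p$.

The next section turns this calculation into a convergence bound. The difficulty is that the weights are conditionally biased and correlated with the models.

## III. Convergence Analysis

**Assumption 1** (Smoothness): *Every $\nabla F_n$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.*

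**Assumption 2** (Gradient noise): *Stochastic gradients are unbiased with variance at most $\sigma^2$. Mini-batches are independent across users and steps.*

**Assumption 3** (Global divergence): *With $d_n=\nabla F_n-\nabla f$, we have $\frac1N\sum_n\|d_n(w)\|^2\le\zeta^2$ for all $w$.*

In [1], the variance of the gradients within cell $m$ is bounded by $\epsilon_m^2$, and the population-weighted variance of the cell means by $\epsilon^2$. Put $\hat\epsilon_m^2=N_m\epsilon_m^2/(N_m-1)$. In the fixed-count model, these bounds imply Assumption 3 with

$$\zeta^2=\min\Big\{\epsilon^2+\sum_m\pi_m\epsilon_m^2,\ \min_m\hat\epsilon_m^2\Big\}.\tag{4}$$

The first expression is the variance decomposition. The second holds because each cell is a uniform sample, whose sample variance has mean $\frac1{N-1}\sum_n\|d_n\|^2$.

The upper bound uses only the following property of the weights.

**Definition 1:** *Let the weights $a_n^r$ be bounded and determined by the positions up to time $r+1$. They are* compensated, *with constants $\alpha,\nu\ge0$, $K\ge1$ and $\chi\in[1,2]$, if there are $\phi_n^r,v_n^r,\psi_n^r$, determined by the positions up to time $r$, such that:*

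- *(C1) The variables $\mu_n^r=a_n^r-1-\phi_n^r+\phi_n^{r+1}$ satisfy $\mathbb E_r\mu_n^r=0$. Also, $\mathbb E_r\|\sum_n\mu_n^ry_n\|^2\le\chi\sum_nv_n^r\|y_n\|^2$ for all $\mathcal F_r$-measurable $y_n$.*
- *(C2) $\mathbb E(a_n^r)^2\le\alpha$ and $v_n^r\le\nu+\psi_n^r-\mathbb E_r\psi_n^{r+1}$.*
- *(C3) $|\phi_n^r|\le K$, and both $v_n^r$ and $\psi_n^r$ lie in $[0,NK^2]$.*

*Their* cost *is $V=\alpha\sigma^2+\nu H$, where $H=\chi\tau_{\rm e}\zeta^2$.*

We first compute the cost of every dwell-time rule.

**Lemma 1:** *In either Markov model, the dwell-time rules are exactly the arrays*

$$a_m(j)=1+\frac{b_m(j)}{p_m}-b_m(j+1),\qquad b_m(0)=1+u_m-(Qu)_m,\tag{5}$$

*with $b$ bounded and $u\in\mathbb R^M$. Each is compensated, with $\alpha=\mathbb E(a_n^r)^2$, $\nu=\mathbb E(\mu_n^r)^2$, and a finite $K$ depending only on $a$ and $P$. Its cost is*

$$V(a)=\sigma^2(1+\bar q)+\sum_m\pi_mq_m\big[\Lambda_m+H\operatorname{Var}_m(u)\big],\tag{6}$$

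$$\Lambda_m=\sum_{j\ge0}p_m^j\Big[\sigma^2p_m\Big(\frac{b_m(j)}{p_m}-b_m(j+1)\Big)^2+\frac{Hq_m}{p_m}b_m(j)^2\Big].$$

*Proof:* See Appendix A. ■

The memoryless rule has $b\equiv1$ and $u=0$, so its cost is $\sum_m\pi_m(\sigma^2+q_mH)/p_m$. To minimize (6), assume $\sigma^2+H>0$ and define

$$\kappa_m=\frac{q_m(\sigma^2+H)+\sqrt{q_m^2(\sigma^2+H)^2+4p_mq_m\sigma^2H}}{2p_m},\qquad\rho_m=\frac{\sigma^2}{p_m(\sigma^2+\kappa_m)}.$$

**Lemma 2:** *The least cost of a dwell-time rule is*

$$V^*=\sigma^2(1+\bar q)+\min_{u\in\mathbb R^M}\sum_m\pi_mq_m\big[\kappa_m(1+u_m-(Qu)_m)^2+H\operatorname{Var}_m(u)\big].\tag{7}$$

*It is attained by (5) with a minimizing $u$ and $b_m(j)=\rho_m^jb_m(0)$. With $\hat p=\sum_m\hat\pi_mp_m$ and a constant $t_Q\ge1$ depending only on $Q$,*

$$\frac{\sigma^2+\bar q^2H}{\bar p}\le V^*\le\sigma^2\Big(1+\bar q+\frac{\bar q}{\hat p}\Big)+t_Q\frac{\bar q(1-\hat p)}{\hat p}H.\tag{8}$$

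*If all $p_m$ equal $p$, then $V^*=\sigma^2(1+q)+q\kappa_1$ for every $Q$. The newcomer rule then costs $(\sigma^2+q^2H)/p+q\sigma^2\le\frac54V^*$.*

*Proof:* See Appendix B. ■

We now turn to the training dynamics. For a sequence indexed by cloud intervals, let $\|y\|_*^2=\frac1C\sum_{c<C}\mathbb E\|y^c\|^2$. Let $\xi_n^r$ be the mean gradient noise in $g_n^r$. Define

$$Z^c=\frac1{N\tau_{\rm c}}\sum_{r\text{ in }c}\sum_n\big(\mu_n^r\nabla F_n(x^c)+a_n^r\xi_n^r\big),\qquad S=\sqrt{\frac{\eta L\tau}2}\,\|Z\|_*,$$

$$G=\|\nabla f(x^c)\|_*,\qquad U=\frac{\|x^{c+1}-x^c\|_*}{\eta\tau},\qquad D^2=\frac1{NT}\sum_{t,n}\mathbb E\|w_n^t-x^c\|^2,$$

$$\theta=K\sqrt{\eta L\tau},\qquad\Xi=KLD+\gamma LK(G+\zeta+U).$$

Lemmas 3–5 use Assumptions 1–3, compensated weights, $\theta\le\frac12$ and $\eta LT\ge1$. The first is a descent inequality.

**Lemma 3:** $G\le(1+\theta^2)\sqrt{\Delta/(\eta T)+S^2}+\theta G+13\,\Xi$.

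*Proof:* See Appendix C. ■

Next, we bound the fluctuation term by the cost of the weights.

**Lemma 4:** $S\le\sqrt{\eta LV/(2N)}+\theta G+\Xi$.

*Proof:* See Appendix D. ■

It remains to control the distance between the local and cloud models.

**Lemma 5:** *We have $D\le2\eta(\tau G+\Omega)$. For any mobility process, one may take $\Omega=\tau\bar\zeta+\sigma\sqrt\tau$, where*

$$\bar\zeta=\max\Big\{\zeta,\ \sup_{n,w}\|d_n(w)\|\Big\}\le\sqrt N\zeta.$$

*In the fixed-count model with the divergence bounds of [1], one may instead take*

$$\Omega=\tau\epsilon+\tau_{\rm e}\zeta+\sigma\sqrt{\tau_{\rm e}}+\sqrt{\frac{\tau\sigma^2}N\sum_m\frac1{p_m}}+\sqrt{\frac{\tau\tau_{\rm e}}N\sum_m\frac{q_m}{p_m}\hat\epsilon_m^2}.\tag{9}$$

*Proof:* See Appendix E. ■

These three estimates yield the general bound.

**Theorem 1:** *Let Assumptions 1–3 hold, and let the weights be compensated with cost $V$. There is an absolute constant $c_0>0$ such that, if $\theta\le c_0$ and $\eta LT\ge1$, then*

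$$\sqrt{\mathcal E_T}\le(1+O(\theta))\sqrt{\frac\Delta{\eta T}+\frac{\eta LV}{2N}}+O(K^2\eta L\Omega).\tag{10}$$

*The implied constants are absolute.*

*Proof:* See Appendix F. ■

**Corollary 1:** *Let $p=1-q=\min_mp_m$ and $K^2=\max\{1,q/(Np)\}$. Under Assumptions 1–3 and the conditions on $\eta$ in Theorem 1, the newcomer rule satisfies*

$$\boxed{\ \mathcal E_T\le\frac{2\Delta}{\eta T}+\frac{\eta L}{Np}\big(\sigma^2+2\tau_{\rm e}q^2\zeta^2\big)+O(K^4\eta^2L^2\Omega^2).\ }\tag{11}$$

*This holds in both Markov models. It also holds for any mobility process with the following properties:*

- *Given the past, newcomers stay independently, those in cell $m$ with probability $p_m$.*
- *Every other user leaves with conditional probability at most $q$.*
- *Each user is initially a newcomer with probability at most $q$.*

*Proof:* See Appendix F. ■

**Remark 1:** *In the setting of [1] we have $Np\ge1$, so $K=1$. By (4), the middle term of (11) is at most the middle terms of (1). For equal $p_m$, its heterogeneity part is smaller by a factor of at least $6M/q$.*

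*With (9), the remainder is at most an absolute constant times the full bound of [1]. Indeed, each part of it either occurs among the second-order terms there or is absorbed by the first-order terms, since $\eta L\tau\le1$. Here we read the last term of [1, Eq. (25)] with the factor $\tau_{\rm e}^2$ that Lemma 3 of that paper produces. We pay a smaller absolute constant in the step-size range, and we require $\eta LT\ge1$. Without the latter, (1) exceeds $2L\Delta\ge\|\nabla f(x^0)\|^2$.*

Corollary 1 allows routes and later departures to be user-specific, correlated and dependent on the users' data. For Markov mobility, the leading constant in Theorem 1 is exact.

**Theorem 2:** *Fix $P,N,\tau_{\rm e},\tau_{\rm c}$, a dwell-time rule $a$, and parameters $L,\Delta>0$ and $\sigma,\zeta\ge0$ with $\sigma+\zeta>0$. In the independent model,*

$$\boxed{\ \lim_{T\to\infty}\sqrt T\,\inf_{\eta>0}\,\sup\mathcal E_T=\sqrt{\frac{2L\Delta\,V(a)}N}.\ }\tag{12}$$

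*The supremum is over all problems satisfying Assumptions 1–3. Hence the best value over dwell-time rules is $\sqrt{2L\Delta V^*/N}$.*

*In the fixed-count model, the right side of (12) bounds the limit superior. The same expression, with $H$ replaced by $\frac{N-\chi}{N-1}\tau_{\rm e}\zeta^2$, bounds the limit inferior from below.*

*Proof:* See Appendix G. ■

Finally, the heterogeneity term that remains in $V^*$ is due entirely to forgetting users at handover.

**Corollary 2:** *In either Markov model, let Assumptions 1–3 hold with $L,\Delta,\sigma>0$. If one real number per user may be passed on at handover, there are weights and learning rates, depending on $T$, with*

$$\limsup_{T\to\infty}\sqrt T\,\mathcal E_T\le\sqrt{\frac{2L\Delta\sigma^2}{N\bar p}}.$$

*Proof:* See Appendix H. ■

## IV. Numerical Illustration

The following values are evaluations of the formulas above, not training experiments. Take $M=5$, $\tau_{\rm e}=10$, $\sigma^2=1$, $\zeta^2=10$, $\chi=1$ and a common staying probability $p$. The table lists the coefficient of $\eta L/(2N)$, with $\hat\epsilon_m=\zeta$ in the first row.

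| | $p=0.5$ | $p=0.9$ | $p=0.99$ |
|---|---|---|---|
| Bound (1) | 12042 | 1340 | 123.6 |
| Memoryless rule, exact | 102 | 12.22 | 2.020 |
| Newcomer rule, exact | 52.50 | 2.322 | 1.030 |
| Optimal dwell-time rule | 52.49 | 2.314 | 1.026 |

Here one bit recovers almost all of the available gain.

Unequal cells show the value of the full optimization. Take two cells with $p_1=0.9$, $p_2\to0$ and $\sigma=0$. The memoryless cost grows like $H/(11p_2)$, and (1) also diverges. Since $\operatorname{Var}_m(u)=0$ for two cells, (7) gives $V^*=H\bar q^2/\bar p\to4H/99$.

## V. Conclusion

Weighting the first upload of each visit makes the leading interaction between mobility and heterogeneity quadratic in the handover probability. For independent Markov users, we determined the exact asymptotic worst-case error of every dwell-time rule, and reduced the choice of the best rule to an $M$-dimensional least-squares problem. We have not shown that the second-order remainder is optimal.

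## References

[1] W. Dong, H. H. Yang, C. Feng, and C. Sun, "Hierarchical federated learning: The interplay of user mobility and data heterogeneity," in *Proc. IEEE ISIT*, 2024.

[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[4] C. Feng *et al.*, "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 10, 2022.

[5] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[6] H. Yang, M. Fang, and J. Liu, "Achieving linear speedup with partial worker participation in non-IID federated learning," in *Proc. ICLR*, 2021.

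[7] X. Jiang and H. Zhu, "On the convergence of hierarchical federated learning with partial worker participation," in *Proc. UAI*, 2024.

[8] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022.

[9] A. Rodio *et al.*, "Federated learning under heterogeneous and correlated client availability," arXiv:2301.04632, 2023.

[10] S. P. Karimireddy *et al.*, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[11] W. Fang *et al.*, "Hierarchical federated learning with multi-timescale gradient correction," arXiv:2409.18448, 2024.

[12] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," arXiv:2409.17446, 2024.

[13] M. Xiang *et al.*, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

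[14] T. Chen *et al.*, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656, 2024.

[15] M. F. Pervej, R. Jin, and H. Dai, "Resource constrained vehicular edge federated learning with highly mobile connected vehicles," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 6, 2023.

[16] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[17] J. Seo, "Sharp stationary Gaussian approximation for constant-stepsize SGD," arXiv:2609.39144, 2026.

[18] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

## Appendix A: Proof of (3) and Lemma 1

For independent users, (3) is an equality. In the fixed-count model, cells act independently, so consider one cell with $k$ users and destination list $l_1,\dots,l_k$. Since $\sum_ih_n(l_i)=0$, the expected inner product for distinct users $n,n'$ is

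$$-\frac1{k(k-1)}\sum_i\langle h_n(l_i),h_{n'}(l_i)\rangle.$$

Therefore

$$\mathbb E_r\Big\|\sum_nh_n\Big\|^2=\frac1{k-1}\sum_{i,n}\|h_n(l_i)\|^2-\frac1{k(k-1)}\sum_i\Big\|\sum_nh_n(l_i)\Big\|^2\le\frac k{k-1}\sum_n\mathbb E_r\|h_n\|^2.$$

Given a bounded array $a$, set $b_m(j)=\sum_{i\ge0}p_m^{i+1}(a_m(j+i)-1)$. This is bounded and satisfies the first identity in (5). For any bounded $b$ satisfying that identity, telescoping gives

$$\sum_jq_mp_m^{j+1}(a_m(j)-1)=q_mb_m(0).\tag{13}$$

Thus $\mathbb Ea_n^r=1$ if and only if $\sum_m\hat\pi_m(b_m(0)-1)=0$. By irreducibility, the vectors of $\hat\pi$-mean zero form the range of $I-Q$. This proves the parametrization.

Take $\phi(m,j)=b_m(j)-1+(Qu)_m$, evaluated at $(X_n^r,J_n^r)$. Then $\phi(l,0)=u_l$, and in state $(m,j)$,

$$\mu=\begin{cases}b_m(j)\,q_m/p_m,&\text{if the user stays},\\-b_m(j)+u_l-(Qu)_m,&\text{if it moves to }l.\end{cases}$$

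The conditional mean is zero, and the conditional variance is

$$v(m,j)=\frac{q_m}{p_m}b_m(j)^2+q_m\operatorname{Var}_m(u).$$

Now (3) gives (C1).

Let $\nu$ be the stationary mean of $v$, and set $\psi_1(m,j)=\sum_{i\ge0}p_m^i(v(m,j+i)-\nu)$. The vector $\psi_1(\cdot,0)$ has $\hat\pi$-mean zero, so it equals $(I-Q)u'$ for some $u'$. Define $\psi(m,j)=\psi_1(m,j)+(Qu')_m$. Then $\psi(l,0)=u'_l$, and

$$\psi^r-\mathbb E_r\psi^{r+1}=\psi_1(m,j)-p_m\psi_1(m,j+1)=v-\nu.$$

Add a constant to make $\psi$ nonnegative. All these functions are bounded, which gives (C2) and (C3).

Finally, expanding $a^2=1+2(a-1)+(a-1)^2$ on the event of staying and using (13),

$$\alpha=\bar p+2\bar q+\sum_m\pi_mq_m\sum_jp_m^{j+1}(a_m(j)-1)^2.$$

Together with the formula for $v$, this yields (6).

## Appendix B: Proof of Lemma 2

Drop the index $m$. The definition of $\kappa$ gives

$$\kappa=\frac{Hq}p+\frac{\sigma^2\kappa}{p(\sigma^2+\kappa)},\qquad\frac{q(\sigma^2+H)}p\le\kappa\le\frac{\sigma^2+qH}p.\tag{14}$$

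The lower bound implies $0\le\rho\le1$. By the equation in (14), all real $y,y'$ satisfy

$$\sigma^2p(y/p-y')^2+\frac{Hq}py^2=\kappa y^2-p\kappa y'^2+p(\sigma^2+\kappa)(y'-\rho y)^2.$$

Put $y=b(j)$ and $y'=b(j+1)$, multiply by $p^j$, and sum:

$$\Lambda=\kappa b(0)^2+(\sigma^2+\kappa)\sum_jp^{j+1}(b(j+1)-\rho b(j))^2.$$

This proves (7) and identifies the minimizer. The minimum over $u$ exists because it is a least-squares problem.

For the lower bound in (8), drop the variance term in (7) and use $\sum_m\pi_mq_mb_m(0)=\bar q$. Cauchy–Schwarz and (14) give

$$\sum_m\pi_mq_m\kappa_mb_m(0)^2\ge\frac{\bar q^2}{\sum_m\pi_mq_m/\kappa_m}\ge\frac{(\sigma^2+H)\bar q^2}{\bar p}.$$

The bound follows from $1+\bar q+\bar q^2/\bar p=1/\bar p$.

For equal $p_m$, the choice $u=0$ has no variance term and attains equality in Cauchy–Schwarz, so it is optimal. The newcomer cost is (6) with $b(j)=\mathbf 1\{j=0\}$. The factor $5/4$ follows from $q\le1/(4p)$.

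For the upper bound, choose $t_Q\ge1$ such that

$$\sum_m\hat\pi_m\operatorname{Var}_m(u)\le t_Q\sum_m\hat\pi_m(u-Qu)_m^2\quad\text{for all }u.$$

Such a constant exists because both forms are invariant under adding constants, and the right one vanishes only on constants. Take $b_m(0)=p_m/\hat p$. By (14), the sum in (7) is at most

$$\frac{\bar q}{\hat p^2}\Big[\sigma^2\hat p+H\sum_m\hat\pi_mp_mq_m+t_QH\sum_m\hat\pi_m(p_m-\hat p)^2\Big].$$

The two sums add up to $\hat p(1-\hat p)$, which proves (8).

## Appendix C: Proof of Lemma 3

All second moments below are finite, since the weights are bounded and the gradients are Lipschitz. We have $|a_n^r-\mu_n^r|\le3K$. By (C1) and (C3), $\mathcal F_r$-measurable vectors therefore satisfy

$$\mathbb E_r\Big\|\frac1N\sum_na_n^ry_n\Big\|^2\le\frac{25K^2}N\sum_n\|y_n\|^2.$$

Local models in interval $r$ are $\mathcal F_r$-measurable. Hence, by Jensen's inequality,

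$$e^c=\frac1{N\tau}\sum_{t\text{ in }c}\sum_na_n^r\big(\nabla F_n(w_n^t)-\nabla F_n(x^c)\big)$$

satisfies $\|e\|_*\le5KLD$.

Write $\phi_n^{[c]}=\phi_n^{c\tau_{\rm c}}$. Substituting (C1) into (2) gives

$$x^{c+1}-x^c=-\eta\tau\big(\nabla f(x^c)+Z^c+e^c\big)-\frac\gamma N\sum_n\big(\phi_n^{[c]}-\phi_n^{[c+1]}\big)\nabla F_n(x^c).\tag{15}$$

Define $s^c=\frac\gamma N\sum_n\phi_n^{[c]}\nabla F_n(x^c)$ and $z^c=x^c-s^c$. Then $\|s^c\|\le\gamma K(\|\nabla f(x^c)\|+\zeta)$, and

$$z^{c+1}=z^c-\eta\tau\big(\nabla f(z^c)+Z^c+\beta^c\big),\tag{16}$$

where

$$\beta^c=e^c+\nabla f(x^c)-\nabla f(z^c)+\frac1{N\tau_{\rm c}}\sum_n\phi_n^{[c+1]}\big(\nabla F_n(x^{c+1})-\nabla F_n(x^c)\big).$$

Put $B=\|\beta\|_*$ and $G_z=\|\nabla f(z^c)\|_*$. The bounds above and smoothness give

$$B\le5KLD+\gamma LK(G+\zeta+U)\le5\Xi,\qquad|G-G_z|\le\Xi.\tag{17}$$

Given the positions and mini-batches observed when cloud interval $c$ starts, $z^c$ is known and $Z^c$ has mean zero. Apply the descent inequality for $L$-smooth functions to (16) and sum over $c$. With $\Delta'=\mathbb Ef(z^0)-\inf f$,

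$$G_z^2\le\frac{\Delta'}{\eta T}+G_zB+\frac{\eta L\tau}2\big(G_z+B+\|Z\|_*\big)^2.$$

Since $y^2\le yB+Y$ implies $y\le B+\sqrt Y$, the triangle inequality gives

$$G_z\le B+\sqrt{\Delta'/(\eta T)+S^2}+\theta(G_z+B).\tag{18}$$

Smoothness and $\|\nabla f(x^0)\|^2\le2L\Delta$ imply

$$\sqrt{\Delta'}\le\sqrt\Delta+\sqrt{L/2}\,\gamma K\big(\sqrt{2L\Delta}+\zeta\big).$$

As $\eta LT\ge1$, it follows that $\sqrt{\Delta'/(\eta T)}\le(1+\theta^2)\sqrt{\Delta/(\eta T)}+\Xi$. Substituting this and (17) into (18) proves the lemma.

## Appendix D: Proof of Lemma 4

Condition on $x^c$ and the whole mobility process. The individual gradient noises in $Z^c$ are then centered and mutually orthogonal, so they are also orthogonal to the $\mu$-terms. By (C1), the $\mu$-terms of different edge intervals are orthogonal. Hence

$$S^2\le\frac{\eta L}{2N}\big(\alpha\sigma^2+\chi\tau_{\rm e}W'\big),\qquad W'=\frac1{NR}\sum_{r,n}\mathbb E\big[v_n^r\|\nabla F_n(x^c)\|^2\big].\tag{19}$$

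Define $W$ in the same way, with $d_n$ in place of $\nabla F_n$. Then $\sqrt{W'}\le\sqrt W+\sqrt NKG$.

The variables $y_n^c=\|d_n(x^c)\|^2$ are $\mathcal F_r$-measurable for $r$ in $c$. By (C2), summation by parts and (C3),

$$W\le\nu\zeta^2+\frac1{NR}\sum_{c,n}\mathbb E\big[(\psi_n^{c\tau_{\rm c}}-\psi_n^{(c+1)\tau_{\rm c}})y_n^c\big]\le\nu\zeta^2+\frac{K^2}R\sum_n\Big(y_n^0+\sum_{c=1}^{C-1}\mathbb E|y_n^c-y_n^{c-1}|\Big).$$

A variance is at most the corresponding second moment, so $\frac1N\sum_n\|d_n(w)-d_n(w')\|^2\le L^2\|w-w'\|^2$. Cauchy–Schwarz then gives

$$\frac1N\sum_n|y_n^c-y_n^{c-1}|\le2\zeta L\|x^c-x^{c-1}\|.$$

Using $1/R\le\gamma L$, we obtain $W\le\nu\zeta^2+NK^2\gamma L(\zeta^2+2\zeta U)$. Therefore

$$\sqrt{W'}\le\sqrt\nu\,\zeta+\sqrt NK\big(G+\sqrt{\gamma L}\,(\zeta+U)\big).$$

Insert this into (19) and use $\chi\le2$.

## Appendix E: Proof of Lemma 5

Fix $c$, and let user $n$ be in cell $m$ at step $t$. Then $(x^c-w_n^t)/\eta$ is a sum of at most $\tau$ terms. For each earlier step of the current edge interval, the term is the user's own stochastic gradient. For each step of an earlier edge interval $r'$, it is the average stochastic gradient over $\mathcal S_m^{r'}$, or zero if that set is empty.

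Split each stochastic gradient, taken by user $i$ at step $t'$, into four parts:

$$\nabla f(x^c)+d_i(x^c)+\text{noise}+\big(\nabla F_i(w_i^{t'})-\nabla F_i(x^c)\big).$$

*General mobility.* Condition on $x^c$ and the mobility process. Let $A$ be the largest conditional root-mean-square value of $\|w_n^t-x^c\|$ over all $n$ and all $t$ in $c$. The noise terms are orthogonal over time, so

$$A\le\eta\big(\tau\|\nabla f(x^c)\|+\tau\bar\zeta+\sigma\sqrt\tau+\tau LA\big).$$

Since $\eta L\tau\le\frac12$, the last term can be absorbed. Taking root mean squares over the conditioning and over $c$ proves the claim.

*Fixed counts.* Use the norm $(\frac1N\sum_n\mathbb E\|y_n\|^2)^{1/2}$, and let $A$ be its maximum over $t$ in $c$ for $y_n=w_n^t-x^c$. Each $\mathcal S_m^{r'}$ is a uniform subset of its cell, independent of that interval's local models. By Jensen's inequality, averaging over these subsets does not increase the norm. The four parts contribute as follows.

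- The first part contributes at most $\tau(\mathbb E\|\nabla f(x^c)\|^2)^{1/2}$, and the fourth at most $\tau LA$.
- In the current interval, the second and third parts contribute at most $\tau_{\rm e}\zeta+\sigma\sqrt{\tau_{\rm e}}$.
- The noise from earlier intervals has squared norm at most $\sum_m\pi_m\tau\sigma^2/(N_mp_m)$.
- Each earlier average of the $d_i(x^c)$ is a cell mean plus a sampling error. The cell means contribute at most $\tau\epsilon$. The sampling errors are martingale differences, with variance at most $q_m\hat\epsilon_m^2/(p_mN_m)$ by the formula for sampling without replacement. Their total squared norm is at most $\tau_{\rm c}\tau_{\rm e}^2\sum_m\pi_mq_m\hat\epsilon_m^2/(p_mN_m)$.

Thus $A\le\eta\big(\tau(\mathbb E\|\nabla f(x^c)\|^2)^{1/2}+\Omega+\tau LA\big)$, with $\Omega$ as in (9). We conclude as before.

## Appendix F: Proofs of Theorem 1 and Corollary 1

Equation (15) gives $U\le G+\|Z\|_*+5KLD+2K(G+\zeta)$. We also have

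$$\gamma LK^2\le\theta^2,\qquad\gamma LK\|Z\|_*\le\sqrt2\,\theta S,\qquad\gamma\zeta\le\eta\Omega.$$

Together with Lemma 5, these yield

$$\Xi=O\big(\theta^2G+\theta S+K^2\eta L\Omega\big).\tag{20}$$

Insert (20) into Lemma 4 and absorb the term $O(\theta S)$, which is possible for small $c_0$:

$$S\le(1+O(\theta))\sqrt{\eta LV/(2N)}+O(\theta G+K^2\eta L\Omega).\tag{21}$$

Insert (20) and (21) into Lemma 3 and absorb $O(\theta G)$. This bounds $G$ by the right side of (10). Theorem 1 follows, since

$$|\sqrt{\mathcal E_T}-G|\le LD\le2\theta^2G+2\eta L\Omega.$$

For the newcomer rule, take $\phi=-\mathbf 1\{J\ge1\}$ and $v=\psi=(q/p)\mathbf 1\{J=0\}$. Along every trajectory, a user in cell $m$ has

$$\mu=\mathbf 1\{J=0\}\big(\mathbf 1\{\text{stay}\}/p_m-1\big).$$

So (C1) involves only newcomers, and it follows from their independence or from (3).

Every user leaves with conditional probability at most $q$, so $\mathbb E_r\psi^{r+1}\le q^2/p$. We may thus take $\nu=q^2/p$. A user is a newcomer with probability at most $q$, so

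$$\mathbb E(a_n^r)^2\le p+\frac{q(1+p)^2}p=\frac{1+p-p^3}p\le\frac3{2p}.$$

Condition (C3) holds with the stated $K$. For small $c_0$, squaring (10) and applying Young's inequality gives

$$\mathcal E_T\le\frac43\Big(\frac\Delta{\eta T}+\frac{\eta LV}{2N}\Big)+O(K^4\eta^2L^2\Omega^2),$$

which implies (11).

## Appendix G: Proof of Theorem 2

For the upper bound, use Theorem 1 with $\eta=\sqrt{2N\Delta/(LVT)}$ and the general value of $\Omega$.

For the lower bound, take any sequence of learning rates and pass to a subsequence with $\eta\sqrt T\to k\in[0,\infty]$. We construct two scalar problems, both started at zero. In this appendix, implied constants may depend on the fixed parameters. We first treat the independent model.

*1) A long slope, for $k<\infty$.* Fix $g_0>0$ with $kg_0^2<\Delta$. Put $g=g_0T^{-1/4}$ and $Y=(\Delta-g^2/(2L))/g$, which is positive for large $T$. Give every user the noiseless loss

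$$-gw+\tfrac L2\max\{w-Y,0\}^2.$$

This loss is $L$-smooth, and its initial gap is $\Delta$.

Consider the run on the linear loss $-gw$. Its cloud model is $x^c=\gamma g\sum_{r<c\tau_{\rm c}}\frac1N\sum_na_n^r$, and local models exceed this by at most $\eta\tau g$. By (C1), the sum over $r$ equals $c\tau_{\rm c}+O(1)$ plus a martingale with second moment $O(R)$. By Doob's inequality, all models are at most $(1+o(1))\eta Tg$ with probability tending to one.

Since $\eta Tg^2\to kg_0^2<\Delta=\lim gY$, they then stay below $Y$, and the two runs coincide. Hence $\liminf\sqrt T\,\mathcal E_T\ge g_0^2$.

*2) A noisy quadratic, for $k>0$.* If $k<\infty$, take $\lambda=L$ and $k'=kL$. Otherwise fix any $k'>0$ and take $\lambda=k'/(\eta\sqrt T)$, which is eventually below $L$. Let

$$F_n(w)=\tfrac\lambda2w^2+d_nw,\qquad\sum_nd_n=0,\qquad\sum_nd_n^2=N\zeta^2,$$

with independent symmetric gradient noise $\pm\sigma$.

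Apply Appendix F with smoothness $\lambda$ and initial gap zero. Its conditions hold for large $T$, because $\eta\lambda\sqrt T\to k'$. It gives $G,S=O(T^{-1/4})$ and $\Xi=O(T^{-1/2})$. With $h=\eta\lambda\tau$, recursion (16) becomes

$$\lambda z^c=(1-h)^c\lambda z^0-h\sum_{i<c}(1-h)^{c-1-i}\big(Z_0^i+Z_1^i+\beta^i\big).$$

Here $Z_0^c=\frac1{N\tau_{\rm c}}\sum_{r\text{ in }c}\sum_n(\mu_n^rd_n+a_n^r\xi_n^r)$ and $Z_1=Z-Z_0$. Both are martingale differences. Three contributions are $O(T^{-1/2})$ in $\|\cdot\|_*$:

- The initial term is at most $\gamma\lambda K\zeta$.
- The $\beta$-term is at most $\|\beta\|_*\le5\Xi$, by Young's convolution inequality.
- The $Z_1$-term is at most $\sqrt h\,\|Z_1\|_*=O(\sqrt h\,G)$, by orthogonality and (C1).

By Lemma 1 and independence, $\mathbb E(Z_0^c)^2=V/(N\tau)$. Since $h\to0$ and $hC\to\infty$, the squared norm of the $Z_0$-term is

$$\frac V{N\tau}\cdot\frac h{2-h}\cdot\frac1C\sum_{c<C}\big(1-(1-h)^{2c}\big)=(1+o(1))\frac{\eta\lambda V}{2N}.$$

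As $|\sqrt{\mathcal E_T}-G_z|\le2\Xi$, we obtain $\sqrt T\,\mathcal E_T\to k'V/(2N)$.

*3) Combination.* If $k=0$ or $k=\infty$, then $g_0$ or $k'$ is arbitrary, so the scaled worst-case error diverges. Otherwise, place the two problems on separate coordinates. The result satisfies Assumptions 1–3, the coordinates evolve separately, and their errors add. Letting $g_0^2\uparrow\Delta/k$ gives the lower bound

$$\frac\Delta k+\frac{kLV}{2N}\ge\sqrt{\frac{2L\Delta V}N}.$$

*4) Fixed counts.* Only the value of $\mathbb E(Z_0^c)^2$ changes. Assign the numbers $d_n$ to the users by an independent uniform permutation. The supremum over problems is at least the average over permutations, and the error estimates above are uniform in the permutation.

For $n\ne n'$ we have $\mathbb Ed_nd_{n'}=-\zeta^2/(N-1)$. Also, (3) gives $\mathbb E(\sum_n\mu_n^r)^2\le\chi N\nu$. Therefore

$$\mathbb E\Big(\sum_n\mu_n^rd_n\Big)^2=\zeta^2\Big[N\nu-\frac{\mathbb E(\sum_n\mu_n^r)^2-N\nu}{N-1}\Big]\ge\frac{N-\chi}{N-1}N\nu\zeta^2.$$

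This is the stated change in $H$.

## Appendix H: Proof of Corollary 2

Drop the index $n$. Let $\tilde a,\tilde\mu,\tilde\phi$ be the processes that Lemma 1 assigns to the dwell-time rule $a_m(j)=1/\bar p$. Let $A\ge1$ bound $|\tilde\mu|$ and $|\tilde\phi|$. Implied constants here may depend on $P$.

For $0<\delta\le1/(2A)$, attach to the user a number $\omega$, with $\omega^0=0$, and set

$$a^r=(1+\omega^r)\tilde a^r,\qquad\omega^{r+1}=\omega^r-\frac{\delta(\omega^r+\tilde\mu^r)}{1+\delta\tilde\phi^{r+1}}.$$

Each update is a convex combination of $\omega^r$ and $-\tilde\mu^r$, so $|\omega^r|\le A$. With $\phi^r=\omega^r/\delta+(1+\omega^r)\tilde\phi^r$, substitution gives

$$\phi^r-\phi^{r+1}=\omega^r+\tilde\mu^r+(1+\omega^r)(\tilde\phi^r-\tilde\phi^{r+1}).$$

Hence $\mu^r=\omega^r\tilde\mu^r$, and (C1) holds with $v^r=A^2(\omega^r)^2$.

Moreover, $\omega^{r+1}=(1-\delta)\omega^r-\delta\tilde\mu^r+O(\delta^2)$, so

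$$\mathbb E_r(\omega^{r+1})^2\le(1-\delta)(\omega^r)^2+O(\delta^2).$$

It follows that $\mathbb E(\omega^r)^2=O(\delta)$. With $\psi=v/\delta$, the weights are therefore compensated with

$$\alpha=1/\bar p+O(\sqrt\delta),\qquad\nu=O(\delta),\qquad K=O(1/\delta).$$

Take $\delta=T^{-1/10}$ and $\eta=\sqrt{2N\bar p\Delta/(L\sigma^2T)}$. Then $V\to\sigma^2/\bar p$, $\theta\to0$ and $K^2\eta=o(T^{-1/4})$. Theorem 1 gives the claim. ■
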